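# Universality of Tail Pairwise Dependence for Time Series Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail pairwise dependence matrix is completely positive and can be reproduced with finitely many independent factors. We determine what becomes of this theory for stationary nonnegative time series with tail index two. Given an affine family of autoregressive moving average autocorrelation functions, consider the parameters at which the function is a tail pairwise dependence function. We show that every convex subset of $[0,1]^k$ defined by a computable list of linear inequalities arises in this way. The family has rational coefficients and an order that depends only on $k$, and such families yield no other sets. If coefficients in a fixed number field are allowed, the functions can be positive at every lag. For a fixed large number of lags, no algorithm decides whether a finite transformed-linear moving average exactly matches a valid function. The sharp upper bound that a rational function of fixed order places on a trivariate tail dependence coefficient can be any sufficiently small upper semicomputable number, so it need not be computable. These results concern exact matching; approximate matching of finitely many lags is always possible.

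## 1 Introduction

Cooley and Thibaud (2019) proposed a second-moment theory of extremes, with the tail pairwise dependence matrix in the role of the covariance matrix. The possible matrices are the completely positive ones, $\Sigma=AA^T$ with $A$ nonnegative. Each factorization gives a model with finitely many independent factors, from which failure probabilities can be calculated; see also Kiriliouk and Zhou (2022). Cooley and Thibaud asked how much information the matrix loses, and suggested carrying the approach over to time series. Mhatre and Cooley (2020, 2023) took up the suggestion. They defined the tail pairwise dependence function and developed transformed-linear analogues of autoregressive moving average (ARMA) models and of the innovations algorithm.

Classical time series analysis rests on knowing which functions are autocovariances. Herglotz's theorem settles this for whole functions, and a single Toeplitz matrix settles it for finitely many lags. We ask the corresponding questions for extremes. Which parameters of a model give a valid tail pairwise dependence function? When do finitely many coefficients reproduce it? What does it imply about joint exceedances?

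Our main result, Theorem 1, characterizes the sets of valid parameters of affine ARMA families. Such a set must be convex, and its defining inequalities must be computably enumerable. We prove that there is no other restriction, even when the ARMA order is fixed. Theorems 2 and 3 answer the other two questions with the same construction.

In finite dimension, testing complete positivity is NP-hard (Dickinson and Gijben, 2014), as is testing a matrix of tail dependence coefficients (Janßen et al., 2023). Both problems are nevertheless decidable, and the feasible sets are semialgebraic. On infinite index sets, realizability of second-order summaries has been studied through infinite systems of inequalities (Kuna et al., 2011; Fiebig et al., 2017; Emery and Lantuéjoul, 2026).

The closest result to ours is due to Chazottes et al. (2012), following Pivato (2001). They consider the marginals on a cube of stationary fields on $\mathbb Z^d$ with a finite alphabet. For $d=1$ these form a polytope. For $d\ge2$, every effective convex set is a linear image of a face once the cube is large enough. We obtain universality for a scalar time series, from pairwise summaries alone, with a fixed number of lags and without taking a projection. Our proof uses the classical simulation of machines by piecewise affine maps (Moore, 1990; Koiran et al., 1994). Baeumer and Kresin (2026) recently used machine simulation to show that stationarity of signed Hawkes processes is undecidable.

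Throughout, a *series* is a strictly stationary nonnegative process $X=(X_t)_{t\in\mathbb Z}$ that is regularly varying with index two. That is, for every finite $I\subset\mathbb Z$,
$$n\Pr(n^{-1/2}X_I\in\cdot)\xrightarrow{v}\nu_I,\qquad \nu_I(\mathrm dr\times \mathrm dw)=2r^{-3}\,\mathrm dr\,\mathrm dH_I(w),$$
where the angular measure $H_I\neq0$ lives on the nonnegative part of the Euclidean unit sphere. All proofs are in the appendix.

## 2 Tail pairwise dependence function

The tail pairwise dependence function of a series is
$$\sigma(h)=\int w_0w_h\,\mathrm dH_I(w),$$
which is the same for all $I\supset\{0,h\}$. We call a function *valid* if it arises in this way. Write $\Sigma_p=\{\sigma(i-j)\}_{i,j=1}^p$, and let $\mathcal C_m$ be the set of vectors $(\sigma(1),\dots,\sigma(m))$ with $\sigma$ valid and $\sigma(0)=1$.

For a summable sequence $a$, put $\sigma_a(h)=\sum_t a_ta_{t+h}$. A nonnegative summable sequence is a *filter*. Let the $Z^{(l)}_t$ be independent standard Fréchet variables of index two, and let $\oplus$ and $\circ$ be the transformed-linear operations of Cooley and Thibaud (2019). The moving average with filters $a^{(1)},\dots,a^{(q)}$,
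$$X_t=\bigoplus_{l=1}^q\bigoplus_{j}a^{(l)}_j\circ Z^{(l)}_{t-j},\tag{1}$$
has tail pairwise dependence function $\sum_l\sigma_{a^{(l)}}$ (Mhatre and Cooley, 2020). So does the moving maximum $\max_{l,j}a^{(l)}_jZ^{(l)}_{t-j}$. We call (1) *finite* if its filters have finite support.

**Proposition 1.** *An even function with $\sigma(0)=1$ is valid if and only if every $\Sigma_p$ is completely positive. The points of $\mathcal C_m$ attained by finite moving averages are dense in $\mathcal C_m$ and include its interior.*

The necessity of complete positivity was noted by Mhatre and Cooley (2020), and the rest is a routine tapering argument. The criterion involves infinitely many matrices, and this already matters at two lags.

**Proposition 2.** *For every integer $L\ge5$, with $\omega=\pi/L$, every valid function satisfies*
$$(1+2\cos\omega\cos3\omega)\,\sigma(0)-2(\cos\omega+\cos3\omega)\,\sigma(1)+\sigma(2)\ge0.\tag{2}$$
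*Each of these inequalities is an equality on a nondegenerate edge of $\mathcal C_2$. In particular, $\mathcal C_2$ is not semialgebraic.*

The coefficients in (2) are those of the circulant copositive matrices of Hildebrand (2017). Here they act on the whole line. For $L=5$ the inequality reads $\sigma(1)\le\sigma(0)/2+\sigma(2)$.

## 3 Valid parameter sets

Let $\mathcal A_M$ be the set of positive semidefinite even functions such that
$$\sigma(0)=1,\qquad \sigma(h+M)=\sigma(h)/2\quad(h\ge3M).$$
Such a function is specified by its values at lags $0,\dots,4M$. It is the autocorrelation function of a Gaussian ARMA$(M,4M)$ process with autoregressive polynomial $1-z^M/2$. Its spectral density is continuous and not identically zero, so every $\Sigma_p$ is nonsingular.

An *affine family* is an affine map $x\mapsto\sigma_x$ from $[0,1]^k$ to $\mathcal A_M$. For $k=0$ the cube is a single point.

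A convex set $K\subset[0,1]^k$ is *effective* if some program lists integer vectors $(a_0,\dots,a_k)$, finitely or infinitely many, such that
$$K=\{x\in[0,1]^k: a_0+a_1x_1+\dots+a_kx_k\ge0\text{ for every listed vector}\}.$$
The set may be empty.

**Theorem 1.** *For each $k\ge0$ there are integers $M$ and $q$ with the following property. From a program for any effective convex set $K\subset[0,1]^k$, one can compute an affine family in $\mathcal A_M$ with rational coefficients for which the following are equivalent:*

*(a) $x\in K$;*

*(b) $\sigma_x$ is valid;*

*(c) $(\sigma_x(1),\dots,\sigma_x(4M))\in\mathcal C_{4M}$;*

*(d) $\sigma_x$ is the tail pairwise dependence function of a moving average (1) with at most $q$ causal, geometrically decaying filters.*

*If the coefficients may lie in a real algebraic number field depending only on $k$, one can also arrange that $\sigma_x(h)>0$ for all $h$ and $x$.*

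*Conversely, for any affine family with real algebraic coefficients, the set of $x$ for which $\sigma_x$ is valid is an effective convex set.*

Thus one convex set, $\mathcal C_{4M}$, contains a copy of every effective convex set of dimension $k$ as its intersection with an affine cube. The positive version shows that this is not caused by asymptotic independence at some lags.

**Corollary 1.** *There is an $M$ such that no algorithm lists exactly the valid rational members of $\mathcal A_M$. For the invalid members, the smallest $p$ at which $\Sigma_p$ fails to be completely positive has no computable upper bound.*

In particular, any computably checkable sufficient condition for validity misses some valid models.

The proof of Theorem 1 has four steps.

1. We write the run of a machine that checks $x\in K$ into a filter. The amplitude is halved at each step, so an infinite run is summable.
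2. We add filters that hide the run. The total pairwise dependence then depends on the run only through its input $x$, and does so affinely.
3. We space the coefficients so that any series with the same first $4M$ lags must contain correct runs in its extremal clusters.
4. We use the equality case of (2) to remove the zeros of $\sigma_x$.

## 4 Finite decompositions

Proposition 5 of Cooley and Thibaud (2019) states that finitely many factors reproduce any tail pairwise dependence matrix. Its natural analogue would say that a finite moving average reproduces finitely many lags of any valid function. This holds in the interior of $\mathcal C_m$ by Proposition 1. In general it fails, and the failures cannot be recognized.

**Theorem 2.** *There are an integer $M$, a rational $\mu>0$ and an algorithm that turns each Turing machine into a valid rational $\sigma\in\mathcal A_M$ for which the following are equivalent:*

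*(a) the machine halts;*

*(b) a finite moving average matches $\sigma$ at lags $0,\dots,4M$;*

*(c) some nonnegative strictly stationary process $Y$ has $\mathrm E(Y_0Y_h)=\sigma(h)$ for $0\le h\le4M$;*

*(d) statement (c) holds with $\mathrm E(Y_0)=\mu$.*

Parts (c) and (d) involve no extremes. They show that, for a fixed $m$, it is undecidable whether a given mean and given autocovariances at lags $0,\dots,m$ belong to a nonnegative stationary process.

## 5 Bounds on joint exceedance probabilities

Fix three times $h_1,h_2,h_3$, and define
$$\chi(X)=\lim_{u\to\infty}\frac{\Pr(X_{h_1}>u,\ X_{h_2}>u,\ X_{h_3}>u)}{\Pr(X_0>u)}.$$
Let $\chi^+(\sigma)$ be the supremum of $\chi(X)$ over all series with tail pairwise dependence function $\sigma$. This is the best upper bound that the pairwise summary supports.

For a random vector with a rational tail pairwise dependence matrix, the corresponding bound is algebraic and can be computed by quantifier elimination (Tarski, 1951). For time series the possible values are quite different. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

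**Theorem 3.** *There are an integer $M$, times $h_1,h_2,h_3$ and a rational $\kappa>0$ with the following property. A number $\beta\in[0,\kappa]$ equals $\chi^+(\sigma)$ for some valid rational $\sigma\in\mathcal A_M$ if and only if $\beta$ is upper semicomputable.*

Some upper semicomputable numbers are not computable. Hence there is a single valid ARMA function, known exactly at every lag, whose sharp bound no algorithm can evaluate to arbitrary prescribed accuracy.

## 6 Discussion

In finite dimension, complete positivity gives a finite description of the valid summaries, a finite model for each of them, and computable bounds on joint exceedance rates. Theorems 1–3 show that each of these is lost for time series. Theorems 1 and 3 also identify exactly what takes its place.

The results have two limitations. First, our $M$ is very large, and we have not tried to reduce it. Second, the valid functions we construct lie on the boundary of $\mathcal C_{4M}$. They are no obstacle to approximate fitting: if $\Sigma_p$ is completely positive, then $(1-|h|/p)_+\sigma(h)$ is attained by a finite moving average. The results say that a general fitting algorithm must allow such a tolerance or restrict the class of models.

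We do not know the smallest $m$ for which membership in $\mathcal C_m$ is undecidable. Nor do we know whether a single filter, possibly two-sided, can replace the $q$ filters in Theorem 1.

## A Appendix

### A.1 Lemmas

Call a nonnegative process $W$ with finite second moments a *generator* if $\mathrm Ef(W)$ is unchanged by time shifts whenever $f\ge0$ is measurable, depends on finitely many coordinates and is homogeneous of degree two. Put $\sigma_W(h)=\mathrm E(W_0W_h)$. Every nonnegative strictly stationary process with finite second moments is a generator.

Every series has a generator with
$$\int f\,\mathrm dH_I=\mathrm Ef(W)\tag{3}$$
for all such $f$ depending on the coordinates in $I$. Indeed, the $\nu_I$ are the exponent measures of a max-stable sequence. By de Haan (1984), there is a nonnegative process $W$ with $\nu_I([0,x]^c)=\mathrm E\max_{t\in I}(W_t/x_t)^2$ for all $I$ and $x$. Both sides of (3) then equal $\nu_I(f>1)$, which is shift invariant.

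The first lemma proves (2) and describes its equality case. Fix $L\ge5$ and $\omega=\pi/L$. Let $Q$ be convolution with the coefficients of
$$\hat Q(\zeta)=\sum_{|h|\le2}Q_h\zeta^h=(\zeta+\zeta^{-1}-2\cos\omega)(\zeta+\zeta^{-1}-2\cos3\omega).$$
Then $Q_{\pm2}=1$, and $\sum_hQ_h\sigma(h)$ is twice the left side of (2). Define
$$\varphi_t=\sin\{(t-1)\omega\}\,\sin(t\omega)\,\sin\{(t+1)\omega\}\quad(0\le t\le L),$$
and $\varphi_t=0$ otherwise. This is positive exactly for $2\le t\le L-2$. Hence $r=\sigma_\varphi$ is positive for $|h|\le L-4$ and zero elsewhere.

**Lemma A1.** *Every generator satisfies $\sum_hQ_h\sigma_W(h)\ge0$. Suppose that $\tau$ is even and vanishes for $0<|h|\le L$, and that $\sigma_W=r*\tau$ at lags $0,\dots,m$, where $m\ge2$. Then some generator $W'$ has $\sigma_{W'}=\tau$ at these lags.*

*Proof.* The formula for $\varphi_t$ is a combination of $\sin t\omega$ and $\sin3t\omega$, and it vanishes at $t=-1,0,1,L-1,L,L+1$. Therefore
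$$Q\varphi=\varphi_2\,(1_{\{0\}}+1_{\{L\}})\ge0.\tag{4}$$

Let $a$ be supported on $L-2$ consecutive integers. On the unit circle, $\hat Q|\hat a|^2$ is a trigonometric polynomial of degree less than $L$, so
$$\langle a,Qa\rangle=L^{-1}\sum_{\zeta^L=-1}\hat Q(\zeta)|\hat a(\zeta)|^2\ge0.\tag{5}$$
Here $\hat Q$ vanishes at four of the roots and is positive at the other $L-4$. The null space of this form thus has dimension two. By (4), it is spanned by the two translates of $\varphi$ that fit in the interval.

Suppose that $\langle a,Qa\rangle<0$ for some finitely supported $a\ge0$. Splitting $a$ into its maximal runs of positive entries removes only nonnegative terms. So there is an example supported on an interval, and we take a shortest such interval $I$. A minimizer $a$ over nonnegative unit vectors on $I$ is positive throughout $I$, so $Qa=\lambda a$ on $I$ with $\lambda<0$. By (5), $I$ is long enough to contain the support of a translate $\varphi'$ of $\varphi$. Then $0>\langle Qa,\varphi'\rangle=\langle a,Q\varphi'\rangle\ge0$, a contradiction. Now apply $\langle a,Qa\rangle\ge0$ to $a=(W_1,\dots,W_n)$, take expectations, divide by $n$ and let $n\to\infty$. This proves the first claim.

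For the second claim, (4) gives
$$\sum_hQ_h\sigma_W(h)=\varphi_2\sum_j\tau(j)(\varphi_j+\varphi_{j+L})=0.$$
Put $\psi=\max(-QW,0)$. For $\eta>0$ the process $W+\eta\psi$ is a generator, so the first claim yields $-2\eta\,\mathrm E\psi_0^2+O(\eta^2)\ge0$. Hence $QW\ge0$ almost surely. Since $\mathrm E\{W_t(QW)_t\}=0$, we have $(QW)_t=0$ wherever $W_t>0$.

If $W$ were positive on $0,\dots,L-2$, then $0=\langle QW,\varphi\rangle=\varphi_2(W_0+W_L)>0$. The same applies to every translate, so each maximal run $a$ of $W$ has length at most $L-2$. It satisfies $0=\langle a,QW\rangle\ge\langle a,Qa\rangle$. By (5), it is a combination of two adjacent translates of $\varphi$, and its end entries show that the coefficients are nonnegative.

Thus $W=\varphi*W'$ with $W'\ge0$. The map from $W$ to $W'$ commutes with shifts, uses finitely many coordinates at a time and is homogeneous of degree one. Also $W'_t\le W_{t+2}/\varphi_2$. So $W'$ is a generator, $\sigma_W=r*\sigma_{W'}$, and $\sigma_{W'}(h)=0$ for $2\le|h|\le L-3$.

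Let $\delta=\sigma_{W'}-\tau$. The equations $(r*\delta)(0)=(r*\delta)(1)=0$ involve only $\delta(0)$ and $\delta(1)$. Their determinant is
$$r(0)\{r(0)+r(2)\}-2r(1)^2>0,\tag{6}$$
by the strict Cauchy–Schwarz inequality for $\varphi$ and $\varphi_{\cdot-1}+\varphi_{\cdot+1}$. Hence $\delta(h)=0$ for $|h|\le L-3$. The equation at lag $h=2,\dots,m$ then gives $\delta(h+L-4)=0$, by induction. ∎

For the remaining lemmas, fix $k$. We work with effective convex sets $K\subset[0,1]^{k+1}$ and write $\pi$ for projection onto the first $k$ coordinates. The extra coordinate is needed only for Theorem 3. A *constant* depends on $k$ alone.

**Lemma A2.** *There are an integer $d_0$, a rational polytope $\Pi_0\subset[0,1]^{d_0}$ of halting configurations, and rational polytopes $\Pi_1,\dots,\Pi_\rho\subset[0,1]^{d_0}\times[0,1]^{d_0}$ of moves, with the following property. From a program for $K$, one can compute a rational affine map $\iota:[0,1]^{k+1}\to[0,1]^{d_0}$ with coefficients bounded by a constant. Each configuration reached from $\iota(\xi)$ has at most one successor, and halting configurations have none.*

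*If $\xi\notin K$, the run from $\iota(\xi)$ ends outside $\Pi_0$. If $\xi\in K$, the run ends in $\Pi_0$ when the program halts, and is infinite otherwise.*

*Proof.* Modify the program so that it prints each vector $a$ as a string $\delta^{(0)},\dots,\delta^{(j_0-1)}\in\{-1,0,1\}^{k+2}$ with $a=\sum_j2^j\delta^{(j)}$, followed by the symbol "test". Counter machines are universal (Minsky, 1967). So there is one counter machine with print instructions which, started with the number $n$ of a program in its first counter, prints that program's output and halts exactly when it does.

A configuration consists of a rational label for the current instruction, the number $2^{-j}$ for each counter with value $j$, the input $\xi$, and $(1+\alpha)/2$ for an accumulator $\alpha\in[-1,1]$. Initially $\alpha=0$. The moves are as follows.

- An increment halves a counter coordinate.
- A conditional decrement has two moves. One requires the coordinate to equal $1$. The other requires it to be at most $1/2$, and doubles it.
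- Printing $\delta$ replaces $\alpha$ by $\alpha/2+\delta\cdot(1,\xi)/(2k+4)$.
- Printing "test" requires $\alpha\ge0$, and resets $\alpha$ to zero.

Each move is a rational polytope. When the vector $a$ is tested, $\alpha=2^{-j_0}a\cdot(1,\xi)/(k+2)$. The run is therefore blocked exactly at the first listed inequality that $\xi$ violates. ∎

We next express runs by linear inequalities. Consider vectors $z\in\mathbb R^d$ with the following coordinates:

- an amplitude $c$;
- *bits* $s_1,s_2$, $e_1,e_2,e_3$, $f_1,f_2,f_3$ and $b_0,\dots,b_\rho$;
- *registers* $y\in\mathbb R^{k+1}$ and $v,v'\in\mathbb R^{d_0}$.

A *unit state* has $c=1$, bits in $\{0,1\}$, register entries in $[0,1]$, and $y_i\le s_2$ for $i\le k$. A *state* is a nonnegative multiple of a unit state. A state is *initial* if $s_1s_2>0$, *receiving* if $e_1e_2e_3>0$, and *sending* if $f_1f_2f_3>0$. It is *inert* if it is none of these. We write $[c]$, $[s_1]$ and so on for the coordinate unit vectors.

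We impose two rules on unit states, and hence on their multiples.

**(R1)** An initial state is sending and has $v'=\iota(y)$.

**(R2)** A receiving state has some $b_j=1$. If it has $b_0=1$, then $v\in\Pi_0$. If it has $b_j=1$ with $j\ge1$, then it is sending and $(v,v')\in\Pi_j$.

These rules are finite lists of implications of the form "if all bits in a set $S$ equal 1, then $F\ge0$", with $F$ affine. For a large constant $B_0$, such an implication is equivalent on unit states to $F+B_0\sum_{b\in S}(1-b)\ge0$. Multiplying the constant term by $c$ makes this a linear inequality on states.

We impose two more rules on consecutive states $z,\tilde z$.

**(R3)** $2\tilde e_i\ge f_1+f_2+f_3-2c$ for $i=1,2,3$.

**(R4)** $\|(c,v')/2-(\tilde c,\tilde v)\|_\infty\le(3c-f_1-f_2-f_3)+(3\tilde c-\tilde e_1-\tilde e_2-\tilde e_3)$.

A sequence of states is *admissible* if it obeys all four rules. A *trajectory with input $\xi$* is a sequence of states, admissible or not, with the following properties: $z_t=0$ for $t<0$; each $2^tz_t$ is a unit state or zero; $z_0$ is initial with $y=\xi$; and no other $z_t$ is initial.

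**Lemma A3.** *(i) Every sequence of inert states is admissible.*

*(ii) Every $\xi\in K$ is the input of an admissible trajectory, which has finite support if the program halts.*

*(iii) If $(z_t)_{t\ge0}$ is admissible and $z_0$ is initial, then $z_0$ has $y/c\in K$. If the program does not halt, the amplitudes satisfy $c_t=2^{-t}c_0$ for all $t$.*

*Proof.* If $z$ is not sending and $\tilde z$ is not receiving, then the right side of (R3) is nonpositive and that of (R4) is at least $c+\tilde c$. Both rules then hold. Rules (R1) and (R2) are vacuous for inert states, which proves (i).

If $z$ is sending, then (R3) and (R4) together say exactly that $\tilde z$ is receiving, $\tilde c=c/2$ and $\tilde v/\tilde c=v'/c$.

For (ii), let $z_0$ be initial, not receiving, and send $\iota(\xi)$. Let each later state have $s_1=s_2=0$ and $y=0$, receive the current configuration, and send its successor. If the configuration is halting, set $b_0=1$, send nothing, and continue with zeros.

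For (iii), induction shows that the states carry the run from $\iota(y/c)$, with halving amplitudes, until it halts. By (R2) this run cannot end outside $\Pi_0$. Lemma A2 completes the proof. ∎

The next lemma hides a trajectory. Let $\mathcal V$ be the span of the matrices $zz^T$ with $z$ inert. For $x\in[0,1]^k$ put
$$w(x)=[s_2]+\sum_{i\le k}x_i[y_i],\qquad T(x)=[s_1]w(x)^T+w(x)[s_1]^T.$$
Inert states have $0\le s_1y_i\le s_1s_2=0$ for $i\le k$. So every $S\in T(x)+\mathcal V$ satisfies
$$S_{s_1s_2}=1,\qquad S_{s_1y_i}=x_i\ \ (i\le k),\qquad S_{bb}=S_{bc}\ \text{ for every bit }b.\tag{7}$$
For a summable sequence in $\mathbb R^d$, define $\Gamma_z(l)=\sum_tz_tz_{t+l}^T$. All matrix functions below satisfy $\Gamma(-l)=\Gamma(l)^T$.

**Lemma A4.** *There are constant rational matrices $G_0\in\mathcal V$ and $G_1$ such that*
$$\Gamma^\circ_x(0)=T(x)+G_0,\qquad\Gamma^\circ_x(l)=2^{-l}G_1\quad(l\ge1)$$
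*has the following property. For every trajectory $z$ whose input satisfies $\pi\xi=x$, the difference $\Gamma^\circ_x-\Gamma_z$ is a sum of a constant number of functions $\Gamma_{z'}$. Each $z'$ consists of inert states, vanishes for $t<0$, and is $O(2^{-t})$. If equality is required at only finitely many lags, the $z'$ can have finite support.*

*Proof.* The matrix $zz^T$ is quadratic in $z$. Its alternating sum over the eight values of $(e_1,e_2,e_3)$ therefore vanishes, and likewise for $(f_1,f_2,f_3)$. Applying these two identities shows that $zz^T\in\mathcal V$ for every state that is not initial.

Write an initial unit state with $\pi y=x$ as $z=z^\circ+[s_1]+w(x)$. Then
$$zz^T=(z^\circ+[s_1])(z^\circ+[s_1])^T+\{z^\circ+w(x)\}\{z^\circ+w(x)\}^T-z^\circ z^{\circ T}+T(x).$$
The three states on the right are not initial. Hence every trajectory in the lemma has $\Gamma_z(0)\in T(x)+\mathcal V$.

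The inert unit states span $\mathbb R^d$. They include $[c]$, the states $[c]+[s_2]+[y_i]$ for $i\le k$, and $[c]$ plus any one of the remaining unit vectors. Rational states are dense among them. So we can choose rational inert unit states $\zeta_1,\dots,\zeta_{d'}$ such that the first $d$ form a basis of $\mathbb R^d$ and the matrices $\zeta_i\zeta_i^T$ form a basis of $\mathcal V$. For $l\ge1$,
$$\Gamma_z(l)=2^{-l}\sum_{i,j\le d}\gamma_{ij}(l)\,\zeta_i\zeta_j^T,\qquad|\gamma_{ij}(l)|\le B,$$
with $B$ a constant positive integer. Put $G_1=2B\sum_{i,j\le d}\zeta_i\zeta_j^T$ and $R=(3dB)^{1/2}$.

For $i,j\le d$, let $z^{ij}$ equal $R\zeta_i$ at time $0$ and $R^{-1}2^{-t}\eta_{ij}(t)\zeta_j$ at times $t\ge1$. Then $\Gamma_z+\sum\Gamma_{z^{ij}}$ equals $\Gamma^\circ_x$ at all positive lags provided that
$$\eta_{ij}(l)=2B-\gamma_{ij}(l)-1_{\{i=j\}}R^{-2}\sum_{i'\le d}\sum_{t\ge1}4^{-t}\eta_{i'j}(t)\,\eta_{i'j}(t+l).\tag{8}$$
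On arrays with entries in $[0,3B]$, the subtracted sum lies in $[0,B]$. Its Lipschitz constant in the supremum norm is at most $2dB/R^2=2/3$. The right side of (8) is thus a contraction of this set of arrays into itself, and (8) has a solution there.

At lag zero, $\Gamma_z(0)+\sum\Gamma_{z^{ij}}(0)-T(x)$ lies in $\mathcal V$ and is bounded by a constant. It equals $\sum_{i\le d'}\gamma_i\zeta_i\zeta_i^T$, with $|\gamma_i|\le B'$ for a constant integer $B'$. Put $G_0=B'\sum_{i\le d'}\zeta_i\zeta_i^T$, and add the one-term sequences $(B'-\gamma_i)^{1/2}\zeta_i$.

For the last claim, set $\eta_{ij}(t)=0$ for $t>l_0$ and impose (8) only for $l\le l_0$. The same bounds apply. ∎

We now pass to scalar sequences. List the following rational linear forms in $(z,\tilde z)$:

- the coordinates of $z$ and of $\tilde z$;
- $c$ minus each other coordinate of $z$, and $s_2-y_i$ for $i\le k$;
- the forms whose nonnegativity expresses (R1)–(R4).

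Add copies of $c$ until they make up more than half of the list, and then repeat the whole list three times. Call the resulting forms the *channels*, and write their vector as $\Lambda_0z+\Lambda_1\tilde z\in\mathbb R^N$. The number $N$ is constant, and the entries of $\Lambda_0,\Lambda_1$ are bounded by a constant. A sequence in $\mathbb R^d$ is admissible exactly when all channels are nonnegative and $b(c-b)=0$ for every bit at every time.

Put
$$J=10^N,\qquad g_i=10Ji+10^i\quad(1\le i\le N),\qquad M=10JN.$$
Let $G=\{g_1,\dots,g_N\}$ and $\Delta=G-G\subset(-M,M)$. For integers $l$ and $n_i$,
$$lM+\sum_i n_ig_i=0\ \text{ and }\ \sum_i|n_i|\le8\quad\Longrightarrow\quad l=n_1=\dots=n_N=0.\tag{9}$$
Indeed, $\sum n_i10^i$ is then a multiple of $10J$ of absolute value at most $8J$. It is therefore zero, which forces every $n_i$ to vanish.

Given a sequence $z$, define the scalar sequence $a(z)$ by
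$$a(z)_{tM+g_i}=(\Lambda_0z_t+\Lambda_1z_{t+1})_i,$$
with zeros elsewhere. It is nonnegative if $z$ is admissible. We have $\sigma_{a(z)}=\Phi\Gamma_z$, where the linear map $\Phi$ is defined by
$$\Xi(l)=\sum_{\alpha,\beta\in\{0,1\}}\Lambda_\alpha\Gamma(l+\beta-\alpha)\Lambda_\beta^T,\qquad(\Phi\Gamma)(h)=\sum_{lM+g_j-g_i=h}\Xi_{ij}(l).\tag{10}$$

**Lemma A5.** *Let $\Gamma(0)\in T(x)+\mathcal V$, and let $W$ be a generator with $\sigma_W=\Phi\Gamma$ at lags $0,\dots,4M$. Then:*

*(i) $x\in\pi K$;*

*(ii) if the program does not halt, $W$ is not strictly stationary;*

*(iii) if $h_1,h_2,h_3\in G$ are positions of channels equal to $s_1,s_2,y_{k+1}$, then*
$$\mathrm E\min(W_{h_1},W_{h_2},W_{h_3})^2\le\max_{\xi\in K}\xi_{k+1}^2.$$

*Proof.* All statements about sample paths hold almost surely.

*Step 1: clusters and frames.* The function $\Phi\Gamma$ vanishes outside $M\mathbb Z+\Delta$. So any two points of the support of $W$ at distance at most $4M$ differ by an element of $M\mathbb Z+\Delta$.

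Call two support points equivalent if they differ by an element of $\Delta$. This relation is transitive: if a sum of two elements of $\Delta$ lies in $lM+\Delta$, then $l=0$ by (9). Call the equivalence classes *clusters*.

Any nonempty set $C$ whose differences lie in $\Delta$ is contained in $o+\epsilon G$ for some $o\in\mathbb Z$ and $\epsilon=\pm1$. We call $(o,\epsilon)$ a *frame* of $C$. To find one, fix $t\in C$ and write each other point uniquely as $t+g_i-g_j$. By (9), any two of the resulting pairs $(i,j)$ share their first or their second index. Hence all pairs share the second index, giving $C\subset t-g_j+G$, or all share the first, giving $C\subset t+g_i-G$. Every frame arises in this way. If $|C|\ge3$, only one index is shared, so the frame is unique.

Choose a frame for each cluster by a rule that commutes with translations, and put
$$U=(W_{o+\epsilon g_i})_{i\le N},\qquad U^+=(W_{o+\epsilon(M+g_i)})_{i\le N}.$$
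The positive entries of $U$ are exactly the values of $W$ on the cluster. Write $\langle F\rangle$ for the expected sum of $F$ over the clusters with $o=0$.

Clusters and frames are determined by the support of $W$ in a bounded window. The shift invariance of a generator therefore applies to every nonnegative $F$ of degree two used below. In particular, if such an $F$ has $\langle F\rangle=0$, it vanishes on every cluster.

*Step 2: moments within a cluster.* Each support point lies in one cluster. Two support points with difference $g_j-g_i\ne0$ occupy positions $i$ and $j$ of one cluster. Shifting the origin of its frame to zero gives
$$\langle\|U\|^2\rangle=\sigma_W(0)=\operatorname{tr}\Xi(0),\qquad\langle U_iU_j\rangle=\sigma_W(g_j-g_i)=\Xi_{ij}(0)\quad(i\ne j).$$

The channels fall into triples of identical forms. Summing over the three pairs in every triple,
$$\Big\langle\sum(U_i-U_j)^2\Big\rangle=2\operatorname{tr}\Xi(0)-2\sum\Xi_{ij}(0)=0.$$
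So the entries of $U$ agree within each triple. Every cluster thus has at least three points and a unique frame, and $\langle UU^T\rangle=\Xi(0)$.

*Step 3: neighbouring clusters.* Suppose that clusters $C,C'$ contain points $t,t'$ with $t'-t\in M+\Delta$. Every difference between a point of $C'$ and a point of $C$ is then $M$ plus three elements of $\Delta$. It has absolute value below $4M$, so it lies in $M\mathbb Z+\Delta$, and by (9) in $M+\Delta$.

Hence $C\cup(C'-M)$ has a frame. By uniqueness, the frames of $C$ and $C'$ are $(o,\epsilon)$ and $(o+M,\epsilon)$. It follows that a nonzero $U^+$ is the vector $U$ of the cluster with frame $(o+\epsilon M,\epsilon)$. So for every matrix $P$,
$$\langle\|PU^+\|^2\rangle\le\langle\|PU\|^2\rangle.\tag{11}$$

Now let $t'-t=M+g_j-g_i$ with $i\neq j$. Then $W_tW_{t'}$ is the product $U_iU_j^+$ for $C$ if $\epsilon=1$, and for $C'$ if $\epsilon=-1$. Therefore
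$$\langle U_iU_j^+\rangle=\sigma_W(M+g_j-g_i)=\Xi_{ij}(1).$$
The repeated channels extend $\langle U_iU_j^+\rangle=\Xi_{ij}(1)$ to $i=j$.

*Step 4: admissibility.* Let $P_0$ and $P_1$ select channels holding the coordinates of $z$ and $\tilde z$, respectively. The matrix $I-\Lambda_0P_0-\Lambda_1P_1$ annihilates $\Lambda_0$ and $\Lambda_1$, and hence $\Xi(0)$. So
$$U=\Lambda_0P_0U+\Lambda_1P_1U.$$
By (10), the matrices $P_0\Xi(0)P_0^T$, $P_1\Xi(0)P_1^T$ and $P_1\Xi(1)P_0^T$ all equal $\Gamma(0)$. With (11), this gives
$$\langle\|P_1U-P_0U^+\|^2\rangle\le(1-2+1)\operatorname{tr}\Gamma(0)=0.$$

Put $z=P_0U$, so that $\langle zz^T\rangle=\Gamma(0)$. By (7), $\langle b(c-b)\rangle=0$ for every bit. Both factors are entries of $U$ and are nonnegative, so $b(c-b)=0$.

Start from any cluster, and pass repeatedly from $U$ to $U^+$ until a zero vector is reached, if ever. We have shown that the vectors $P_0U$, followed by zeros, form an admissible sequence.

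*Step 5: conclusions.* By Lemma A3(iii), every cluster with initial $z$ has $\xi=y/c\in K$. On such clusters, $s_1s_2=c^2$ and $s_1y_i=c^2\xi_i$. On all other clusters these products vanish for $i\le k$. By (7), $\langle s_1s_2\rangle=1$ and $\langle s_1y_i\rangle=x_i$. So $x$ is the mean of a probability distribution on the compact convex set $\pi K$, which proves (i).

Initial clusters occur with positive probability. If the program does not halt, each of them produces a progression with step $\pm M$ along which $W$ is positive and tends to zero. By Poincaré recurrence, this has probability zero for a strictly stationary process. This proves (ii).

Finally, if $W$ is positive at $h_1,h_2,h_3$, then these points lie in a cluster with frame $(0,1)$. The expectation in (iii) is therefore at most $\langle\min(s_1,s_2,y_{k+1})^2\rangle\le\langle s_1s_2\rangle\max_K\xi_{k+1}^2$. ∎

### A.2 Proofs of propositions, theorems and the corollary

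*Proof of Proposition 1.* If $\sigma$ is valid, then $\Sigma_p=\int ww^T\mathrm dH_{\{1,\dots,p\}}$ is completely positive, by Carathéodory's theorem.

Conversely, let $\Sigma_p=AA^T$ with $A\ge0$, and use the columns of $p^{-1/2}A$ as filters. The resulting moving maximum $X^{(p)}$ has tail pairwise dependence function $(1-|h|/p)_+\sigma(h)$ and standard Fréchet margins. Its angular measure on $I$ has mass $|I|$. Along a subsequence, all these angular measures converge weakly. The limits define a stationary max-stable series with tail pairwise dependence function $\sigma$.

The same filters show that finite moving averages give a dense subset of $\mathcal C_m$. This subset is convex, because collections of filters can be rescaled and pooled. A convex set contains the interior of its closure. ∎

*Proof of Proposition 2.* Inequality (2) follows from (3) and Lemma A1. By (4), the filters $\varphi$ and $\varphi+\varphi_{\cdot-1}$ both give equality. By (6), they give different values of $\sigma(1)/\sigma(0)$, so they determine a nondegenerate edge.

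Different values of $L$ give different lines. The boundary of a semialgebraic planar set lies in the zero set of a nonzero polynomial, and so contains segments of only finitely many lines. ∎

*Proof of Theorem 1.* Apply the construction to $K\times[0,1]$.

*The family.* Let $a^\circ=a(z)$ for the one-term inert sequence $z_0=[c]$. Choose a constant integer $C_0\ge(\Phi\Gamma_x^\circ)(0)+\|a^\circ\|^2$, valid for all programs and all $x$. Put
$$\theta(x)=\{C_0-(\Phi\Gamma^\circ_x)(0)\}/\|a^\circ\|^2\ge1.$$
Obtain $\Gamma_x$ from $\Gamma_x^\circ$ by adding $\theta(x)[c][c]^T$ at lag zero, and define
$$\sigma_x=C_0^{-1}\Phi\Gamma_x.$$
This is affine in $x$, with computable rational coefficients, and $\sigma_x(0)=1$. In (10) we have $\Xi(l+1)=\Xi(l)/2$ for $l\ge2$. Hence $\sigma_x(h+M)=\sigma_x(h)/2$ for $h\ge2M$.

For any $x\in[0,1]^k$, apply Lemma A4 to a one-term trajectory $z$. By Lemma A3(i),
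$$C_0\sigma_x=\sigma_{a(z)}+\sum_l\sigma_{a^{(l)}},\tag{12}$$
where the $a^{(l)}$ are filters. The sequence $a(z)$ may have negative entries, but it is bounded by a constant and supported on $2M$ consecutive integers. Thus $\sigma_x$ is positive semidefinite, and $\sigma_x\in\mathcal A_M$.

*The equivalences.* If $x\in K$, use an admissible trajectory from Lemma A3(ii) in (12). All the sequences are then geometrically decaying filters, and a shift makes them causal. Their number is bounded by a constant. So (a) implies (d). Clearly (d) implies (b), and (b) implies (c). If (c) holds, multiply a generator of the series by $C_0^{1/2}$ and apply Lemma A5(i) to obtain (a).

*Positivity at all lags.* Let $z^*_t=2^{-t}[c]$ for $t\ge0$, with zeros before, and put $\tau^*=\sigma_{a(z^*)}\ge0$. More than half of the channels equal $c$. So every residue modulo $N$ is a difference of the indices of two such channels. Consequently $\tau^*$ is positive at some lag within $J$ of each multiple of $10J$.

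Take $L=8J$ in Lemma A1. Every integer is within $6J\le L-4$ of a lag where $\tau^*$ is positive, so $r*\tau^*>0$ everywhere. On $|h|\le3M$, the channels equal to $c$ already give a positive constant lower bound.

By (12), $r*\sigma_x$ is nonnegative for $|h|>3M$ and bounded below by a constant elsewhere. For a large constant integer $\lambda$, the function $\tau_x=C_0\sigma_x+\lambda\tau^*$ therefore satisfies $r*\tau_x>0$ at every lag.

The nonzero elements of $M\mathbb Z+\Delta$ have absolute value at least $9J>L$. So $\tau_x$ vanishes for $0<|h|\le L$, and $(r*\tau_x)(0)=r(0)\tau_x(0)$ does not depend on $x$. Dividing $r*\tau_x$ by this number gives an affine family with coefficients in $\mathbb Q(\cos\omega)$. It lies in $\mathcal A_M$ because $L<M$.

If $x\in K$, convolve the previous filters and $\lambda^{1/2}a(z^*)$ with $\varphi$, and rescale. This gives (d) for the new family. If (c) holds for the new family, Lemma A1 gives a generator matching $\tau_x=\Phi(\Gamma_x+\lambda\Gamma_{z^*})$ up to lag $4M$. Since $\Gamma_{z^*}(0)\in\mathcal V$, Lemma A5(i) gives $x\in K$.

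*The converse.* Given an affine family, let $K_p$ be the set of $x$ for which $\Sigma_p$ is completely positive. It is compact and convex. It is also semialgebraic, since $p^2$ columns suffice in a factorization. By Tarski (1951), one can decide whether a given integer linear inequality holds on $K_p$. List all those that hold on some $K_p$. They define $\bigcap_pK_p$, which is the set of valid parameters by Proposition 1. ∎

*Proof of Corollary 1.* Take $k=0$. Given a Turing machine, use the program that simulates it and lists the inequality $-1\ge0$ if it halts. The resulting function is valid exactly when the machine does not halt, and such machines cannot be listed. A computable bound on $p$ would decide validity, by Proposition 1 and Tarski's theorem. ∎

*Proof of Theorem 2.* Take $k=0$ and the program that simulates the machine, lists nothing, and halts when the machine does. Let $\sigma$ be the rational function constructed for Theorem 1. It is valid.

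If the machine halts, Lemma A3(ii) and the last claim of Lemma A4 give finitely supported filters matching $\sigma$ up to lag $4M$. So (a) implies (b).

Given (b), concatenate the filters, with gaps longer than $4M$, into one filter $a$. Repeat $a$ with a period $n$ exceeding its length by more than $4M$, shift uniformly at random, and multiply by $n^{1/2}$. The result satisfies (c) and has mean $n^{-1/2}\sum_ta_t$. Next, (c) implies (a) by Lemma A5(ii), and (d) clearly implies (c).

It remains to derive (d) from (a). Since $\theta\ge1$, we can split off $C_0^{-1/2}a^\circ$ as one of the finite filters. With period $7M$, it gives a process $Y^{(1)}$ with mean $\mu_1\ge(7MC_0)^{-1/2}$. Fix a positive rational $\mu$ below this constant. With a long enough period, the remaining filters give a process $Y^{(2)}$ with mean $\mu_2<\mu$.

Let $Y$ be $u^{-1/2}Y^{(1)}$ with probability $u$, and $(1-u)^{-1/2}Y^{(2)}$ otherwise. Its second moments are as required. Its mean, $u^{1/2}\mu_1+(1-u)^{1/2}\mu_2$, equals $\mu$ for some $u\in(0,1)$. ∎

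*Proof of Theorem 3.* When $\sigma(0)=1$, equation (3) gives $\chi(X)=\mathrm E\min(W_{h_1},W_{h_2},W_{h_3})^2$. Take $k=0$, $\kappa=1/C_0$, and the times in Lemma A5(iii).

Let $\beta\in[0,\kappa]$ be upper semicomputable. Then $K=[0,(C_0\beta)^{1/2}]$ is a nonempty effective subset of $[0,1]$. Construct $\sigma=C_0^{-1}\Phi\Gamma$ from this set, as in the proof of Theorem 1. It is valid, and Lemma A5(iii) gives $\chi^+(\sigma)\le\beta$.

For equality, take the admissible trajectory with input $(C_0\beta)^{1/2}$. Let $X$ be the moving maximum built from all the filters in (12), each divided by $C_0^{1/2}$. Then
$$C_0\,\chi(X)=\sum_a\sum_t\min(a_{t+h_1},a_{t+h_2},a_{t+h_3})^2,$$
where $a$ runs over the filters in (12). By (9), only $t\in M\mathbb Z$ can contribute. Each such term is $\min(s_1,s_2,y_1)^2$ for one state. The only initial state is the start of the trajectory, so the sum is $C_0\beta$.

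Conversely, let $\sigma\in\mathcal A_M$ be valid and rational, and let $D$ be the diameter of $\{h_1,h_2,h_3\}$. For $p>D$, define
$$\beta_p=\max\ p^{-1}\sum_{j}\sum_t\min(A_{t+h_1,j},A_{t+h_2,j},A_{t+h_3,j})^2.$$
The maximum is over nonnegative $p\times(p^2+1)$ matrices with $AA^T=\Sigma_p$, and entries outside rows $1,\dots,p$ are taken to be zero. By Tarski's theorem, $\beta_p$ is computable uniformly in $p$.

Carathéodory's theorem, applied to the angular measure of $(X_1,\dots,X_p)$, gives $(1-D/p)\chi^+(\sigma)\le\beta_p$. On the other hand, build $X^{(p)}$ from a maximizing $A$, as in the proof of Proposition 1. Then $\chi(X^{(p)})=\beta_p$. Along a subsequence, these values converge to $\chi(X)$ for a series $X$ with tail pairwise dependence function $\sigma$. Hence
$$\chi^+(\sigma)=\inf_{p>D}\frac{\beta_p}{1-D/p},$$
which is upper semicomputable. ∎
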